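# Unwrapped ADMM on Tall Data: A Sharp 1/k² Rate for Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Unwrapped ADMM fits a linear model by alternating a global least-squares step with one scalar proximal step per sample. For nonsmooth losses, existing theory offers either a last-iterate objective error of order $k^{-1/2}$ or a linear rate whose constants depend on the dataset. We determine the rate that holds uniformly as the number of samples grows. Consider any convex Lipschitz loss, any fixed stepsize, and $m$ random samples with $n$ subgaussian features. If the population problem is smooth and strongly convex near its solution, then with high probability the $k$th iterate has objective error $O(k^{-2})$ and squared residual $O(k^{-3})$ for all $k\le m/(n\log^{3/2}m)$. The constants do not depend on $m$ or $n$. No regularizer, averaging, momentum or restart is needed. Both rates are sharp, already for computing a median.

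## 1 Introduction

This paper concerns model fitting problems

$$\text{minimize}\quad F(x)=J(x)+\frac1m\sum_{i=1}^m \ell(a_i\cdot x-b_i),\tag{1}$$

where the $a_i$ are the rows of a matrix $D\in\mathbb R^{m\times n}$ with $m\gg n$. The loss $\ell$ is convex and Lipschitz, and the convex penalty $J$ may be zero. Support vector machines (SVMs), least absolute deviations and quantile regression are the main examples.

Goldstein, Taylor, Barabin and Sayre [9] solve such problems by *unwrapped ADMM*, which splits along the constraint $y=Dx$. The central node needs only the small matrix $D^TD$ and one $n$-vector from each worker per iteration. In their SVM experiments, the computing time per sample hardly changes between 2.4 and 12 million samples.

The method is designed for very large $m$, so it is natural to ask how fast it converges as $m\to\infty$. Two effects compete. Averaging over many samples makes $F$ nearly smooth. But the algorithm keeps one multiplier per sample, and each multiplier sees the unsmoothed loss. A sample at distance $t$ from a kink can take about $1/t$ iterations to settle, and a tall dataset contains such samples at every scale down to about $1/m$.

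We show that the outcome is a power law. Up to a floor of order $\delta\approx n/m$ in the error of $x^k$, the rates are as follows.

| Last iterate | General convex theory [6, 11] | This paper |
|---|---|---|
| Objective error | $k^{-1/2}$ | $k^{-2}$ |
| Squared residual | $k^{-1}$ | $k^{-3}$ |

Section 4 solves a small example exactly. Section 5 proves the rates under a deterministic condition, Section 6 verifies that condition for random data, and Section 7 gives matching lower bounds.

## 2 Related Work

The analysis in [9] rests on the $O(1/k)$ bound of He and Yuan [11] for the squared residual. Davis and Yin [6] proved objective rates of $o(k^{-1/2})$ for the last iterate and $O(1/k)$ for the average. Chen et al. [4] showed that the He–Yuan order is attained in fixed dimension, while Halpern acceleration improves the squared residual to $O(k^{-2})$. When one term is smooth and the stepsize is restricted, the last-iterate objective error of Douglas–Rachford splitting is $O(1/k)$ [7], with the sharp constant given in [12]. The accelerated methods of [3, 8] reach $O(k^{-2})$, but they change the iteration and require strong convexity.

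For piecewise linear losses, ADMM and related methods converge linearly on each fixed dataset [1, 13, 18]. The constants involve the geometry of that dataset, and Section 7 shows that they must deteriorate as $m$ grows.

The closest precedents exploit the scarcity of points near a kink. Shalev-Shwartz and Zhang [16, Section 5] use it to refine the analysis of stochastic dual coordinate ascent. In our regime their bound gives a nearly quadratic rate for the dual objective, and it relies on a ridge penalty. Pörner and Wachsmuth [15] use an analogous measure condition for Bregman iteration in bang-bang control. At the corresponding exponent, their bound for the squared state error is $O(k^{-1}\log k)$ at the best iterate. Our estimate (10) adapts their Lemma 4.11. Chen, Fu, Tu and Zhang [5] study subgradient methods for nonsmooth sample averages under conditions on the population risk.

Our main new tool is Lemma 2. It is related to Güler's bound on the steps of the proximal point method [10], and its potential resembles the Douglas–Rachford envelope [14]. It requires neither term to be smooth.

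## 3 Background

We treat finite and infinite datasets together. Let $(a,b)\in\mathbb R^n\times\mathbb R$ be a random pair with $\mathbb E\,aa^T$ finite and invertible. For problem (1), $\mathbb E$ is the average over the $m$ rows. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, so that $\|v\|^2=\mathbb Ev^2$, and $|\cdot|$ for the Euclidean norm. Set

$$Dx=a\cdot x,\qquad f(y)=\mathbb E[\ell(y-b)-\ell(-b)],\qquad F(x)=J(x)+f(Dx).$$

Throughout, $\ell$ is convex and $L$-Lipschitz, and $J$ is closed, proper and convex. Subtracting $\ell(-b)$ only avoids a moment condition on $b$.

Unwrapped ADMM with stepsize $\tau>0$ is the iteration

$$\begin{aligned}
x^{k+1}&=\arg\min_x\ J(x)+\tfrac\tau2\|Dx-y^k+\lambda^k\|^2,\\
y^{k+1}&=\arg\min_y\ f(y)+\tfrac\tau2\|Dx^{k+1}-y+\lambda^k\|^2,\\
\lambda^{k+1}&=\lambda^k+Dx^{k+1}-y^{k+1}.
\end{aligned}\tag{2}$$

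For $J=0$ this is Algorithm 1 of [9], with the same $\tau$. For general $J$, the first step still uses the data only through $D^TD$ and $D^T(y^k-\lambda^k)$. The last two steps act on each sample separately and give

$$\lambda^{k+1}=(I-\operatorname{prox}_{\ell/\tau})(\lambda^k+a\cdot x^{k+1}-b),\qquad \tau\lambda^{k+1}\in\partial\ell(y^{k+1}-b).\tag{3}$$

Let $x^\star$ minimize $F$, and put $y^\star=Dx^\star$. Since $f$ is continuous, there is a multiplier $\lambda^\star$ with

$$\tau\lambda^\star\in\partial\ell(y^\star-b),\qquad -\tau\,\mathbb E[\lambda^\star a]\in\partial J(x^\star).$$

## 4 A Solvable Case: The Regularized Median

Take $n=1$, $a=1$, $\ell=|\cdot|$ and $J(x)=\gamma x^2/2$ with $\gamma\ge0$. Write $\xi_k=\tau\lambda^k$ and $g_k=\mathbb E\xi_k$, and let $\operatorname{clip}$ denote projection onto $[-1,1]$. Eliminating $y^k$ from (2) gives, for $k\ge1$,

$$\xi_k(b)=\operatorname{clip}\big(\xi_{k-1}(b)+\tau(x^k-b)\big),\tag{4}$$

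$$\gamma x^{k+1}+\tau(x^{k+1}-x^k)+2g_k-g_{k-1}=0.\tag{5}$$

Fix $0<\kappa\le\frac12$ and $\gamma=\tau=1$, and let $\beta=b-\frac14$ be uniform on $[-\frac3{4\kappa},\frac5{4\kappa}]$. Then $x^\star=\frac14$, and near this point $F(x)-F(x^\star)=\frac{1+\kappa}2(x-x^\star)^2$.

**Proposition 1.** *Starting from $y^0=\lambda^0=0$, the iterates satisfy, for $k\ge1$,*

$$x^{k+1}-x^\star=\frac{\kappa}{4k}\prod_{j=1}^{k-1}\Big(1-\frac\kappa j\Big)\sim\frac{\kappa}{4\Gamma(1-\kappa)}\,k^{-1-\kappa}.$$

*Proof.* Equation (5) reads $2(x^{k+1}+g_k)=x^k+g_{k-1}$. Since $x^1=g_0=0$, we have $x^{k+1}=-g_k$ for all $k$.

Put $X_k=\sum_{j=1}^k(x^j-x^\star)$. We claim that $|X_k|\le\frac14$ and $\xi_k=\operatorname{clip}(X_k-k\beta)$. This holds for $k=1$, with $X_1=-\frac14$.

Suppose it holds for $k$. The interval on which $|\xi_k|<1$ lies in the support of $\beta$, so by symmetry

$$g_k=\mathbb E\operatorname{sgn}(X_k/k-\beta)=-x^\star+\kappa X_k/k.$$

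Hence $x^{k+1}-x^\star=-\kappa X_k/k$ and $X_{k+1}=(1-\kappa/k)X_k$. Wherever $|\xi_k|=1$, we have $\xi_k=-\operatorname{sgn}\beta$ and $|\beta|\ge\frac3{4k}>|x^{k+1}-x^\star|$. There the next increment in (4) has the sign of $\xi_k$. It follows that $\xi_{k+1}=\operatorname{clip}(X_{k+1}-(k+1)\beta)$ everywhere, which proves the claim. The formula follows from the recursion for $X_k$. ∎

Although $F$ is locally an exact quadratic, the objective error is of order $k^{-2-2\kappa}$. The exponent depends on the data and can be arbitrarily close to 2. We next show that the exponent 2 is guaranteed.

## 5 Convergence Theory

Let $\varphi(v)=f(y^\star+v)-f(y^\star)-\tau\langle\lambda^\star,v\rangle$ be the Bregman divergence of the loss at the solution. We ask that the problem look quadratic at scales above some $\delta\in[0,1]$.

**Assumption A.** There are constants $M,\mu>0$ such that:

- **(A1)** $\varphi(v)\le M(\|v\|+\delta)^2$ whenever $v$ is a constant function or lies in the range of $D$.
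- **(A2)** $F(x)-F(x^\star)\ge\mu\|D(x-x^\star)\|^2$ whenever $\delta\le\|D(x-x^\star)\|\le1$.

For the hinge loss, the condition on constant $v$ says that a fraction $O(t+\delta)$ of the samples lie within distance $t$ of the margin. When $\delta>0$, the function $F$ may be piecewise linear.

**Theorem 1.** *Suppose Assumption A holds and $\|y^0-y^\star\|+\|\lambda^0-\lambda^\star\|\le\rho$. There is a constant $C$, depending only on $L,M,\mu,\tau,\rho$, such that for all $k\ge1$,*

$$\begin{aligned}
\|D(x^{k+1}-x^\star)\|&\le C\,(1/k+\delta),\\
F(x^{k+1})-F(x^\star)&\le C\,(1/k+\delta)^2,\\
\|y^{k+1}-y^k\|^2+\|Dx^{k+1}-y^{k+1}\|^2&\le C\,(1/k+\delta)^3.
\end{aligned}$$

Dividing $\ell$ and $J$ by $\tau$, we may take $\tau=1$ for the rest of this section. The value of $C$ may change from line to line.

### 5.1 Two bounds for general ADMM

Define $G(u)=J(x)-J(x^\star)+\langle\lambda^\star,u\rangle$ if $u=D(x-x^\star)$, and $G=+\infty$ off the range of $D$. Both $G$ and $\varphi$ are nonnegative and vanish at $0$, and

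$$F(x)-F(x^\star)=G(u)+\varphi(u).$$

We use the centered variables

$$p_k=y^k-y^\star,\qquad w_k=\lambda^k-\lambda^\star,\qquad u_k=D(x^{k+1}-x^\star),$$

$$z_k=p_k+w_k,\qquad d_k=u_k-p_k,\qquad s_k=-w_k-d_k.$$

The optimality conditions for (2) become

$$s_k\in\partial G(u_k),\qquad z_{k+1}=z_k+d_k,\qquad w_{k+1}\in\partial\varphi(p_{k+1})\qquad(k\ge0).$$

For $k\ge1$, put $Z_k=\|z_k\|^2$, $R_k=\|d_k\|^2$ and $c_k=\langle p_k,w_k\rangle+\langle u_k,s_k\rangle$. Fenchel's equality gives

$$c_k=\varphi(p_k)+\varphi^*(w_k)+G(u_k)+G^*(s_k),\tag{6}$$

and all four terms are nonnegative. The first lemma collects standard facts [6, 11].

**Lemma 1.** *For $k\ge1$,*

$$Z_k-Z_{k+1}=R_k+2c_k,\qquad c_k\le\sqrt{Z_kR_k},\tag{7}$$

$$R_k-R_{k+1}\ge\|d_{k+1}-d_k\|^2.\tag{8}$$

*Moreover, $\|u_k\|,\|w_k\|\le\|z_k\|\le2\rho$, and*

$$\|y^{k+1}-y^k\|^2+\|Dx^{k+1}-y^{k+1}\|^2\le R_k.$$

*Proof.* Substituting $u_k=p_k+d_k$ and $s_k=-w_k-d_k$ gives $c_k=-\langle z_{k+1},d_k\rangle$, which yields (7). The same calculation for differences of consecutive iterates, together with monotonicity of $\partial\varphi$ and $\partial G$, gives $\langle d_{k+1},d_{k+1}-d_k\rangle\le0$. This is (8).

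For $k\ge0$ we have $u_k+s_k=p_k-w_k$ and $\langle u_k,s_k\rangle\ge0$, so $\|u_k\|\le\|p_k-w_k\|$. In particular $\|z_1\|=\|w_0+u_0\|\le2\rho$. The stated norm bounds now follow from (7) and $\langle p_k,w_k\rangle\ge0$.

Finally, $d_k=(p_{k+1}-p_k)+(w_{k+1}-w_k)$. The two summands are the two residuals, and their inner product is nonnegative. ∎

Summing (7) gives the classical estimate $R_{2k}\le Z_k/k$. This treats the primal and dual errors alike, which is wasteful here because the multipliers converge much more slowly than $y^k$. In the next estimate, only the primal error is multiplied by $\sqrt k$.

**Lemma 2.** *For $k\ge1$, let $P_k=\max_{k\le j\le2k}\|p_j\|$. Then*

$$kR_{2k}\le\sqrt{R_k}\,\big(\sqrt{Z_k}+4\sqrt k\,P_k\big).\tag{9}$$

*Proof.* Write $\Delta v_j=v_j-v_{j-1}$, and let $j\ge2$. We have $d_j=\Delta p_j+\Delta w_j+\Delta d_j$ and $\Delta w_j+\Delta d_j=-\Delta s_j$. Therefore

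$$\begin{aligned}
R_j&=\langle d_j,\Delta p_j\rangle+\langle u_j-p_j,\Delta w_j+\Delta d_j\rangle\\
&=\langle d_j,\Delta p_j\rangle-\langle u_j,\Delta s_j\rangle-\langle p_j,\Delta w_j\rangle-\langle p_j,\Delta d_j\rangle.
\end{aligned}$$

Put $E_j=\varphi^*(w_j)+G^*(s_j)$, so that $0\le E_j\le c_j$ by (6). Since $u_j\in\partial G^*(s_j)$ and $p_j\in\partial\varphi^*(w_j)$,

$$-\langle u_j,\Delta s_j\rangle-\langle p_j,\Delta w_j\rangle\le E_{j-1}-E_j.$$

Also $\langle d_j,\Delta p_j\rangle=\langle d_j,p_j\rangle-\langle d_{j-1},p_{j-1}\rangle-\langle\Delta d_j,p_{j-1}\rangle$. Hence

$$R_j\le E_{j-1}-E_j+\langle d_j,p_j\rangle-\langle d_{j-1},p_{j-1}\rangle-\langle p_j+p_{j-1},\Delta d_j\rangle.$$

Sum over $k<j\le2k$. By (8), $R_j$ is nonincreasing and $\sum_j\|\Delta d_j\|^2\le R_k$. The Cauchy–Schwarz inequality gives

$$kR_{2k}\le c_k+2P_k\sqrt{R_k}+2P_k\sqrt{kR_k}.$$

Now apply the bound on $c_k$ in (7). ∎

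### 5.2 Using the distribution of the data

**Lemma 3.** *Under Assumption A, for $k\ge1$,*

$$\|w_k\|^2\le C\big(\delta+\sqrt{c_k}\big),\tag{10}$$

$$\|u_k\|^2+\|p_k\|^2\le C\big(\delta^2+c_k+R_k^{2/3}\big).\tag{11}$$

*Proof.* We drop the index $k$. For each sample, let

$$\psi(t)=\ell(y^\star-b+t)-\ell(y^\star-b)-\lambda^\star t.$$

This function is convex, nonnegative and $2L$-Lipschitz, with $\psi(0)=0$. Furthermore $\varphi(v)=\mathbb E\psi(v)$, and $w\in\partial\psi(p)$ pointwise. By (A1),

$$\mathbb E[\psi(t)+\psi(-t)]\le8Mt^2\qquad(t>\delta).$$

The subgradient inequality at $p$, evaluated at $t\operatorname{sgn}w$, gives $t|w|\le pw+\psi(t)+\psi(-t)$. Since $|w|\le2L$,

$$\|w\|^2\le2L\,(c/t+8Mt).$$

Letting $t$ decrease to $\delta+\sqrt c$ proves (10).

Next, treating $|d|\le t$ and $|d|>t$ separately gives $\psi(d)\le\psi(t)+\psi(-t)+2Ld^2/t$. Taking expectations and letting $t$ decrease to $\delta+R^{1/3}$ yields

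$$\varphi(d)\le C(\delta^2+R^{2/3}).$$

Since $u=p+d$, convexity and (6) imply

$$(G+\varphi)(u/2)\le\tfrac12\big(G(u)+\varphi(p)+\varphi(d)\big)\le C(\delta^2+c+R^{2/3}).$$

Recall that $\|u/2\|\le\rho$. By (A2) and convexity, either $\|u/2\|<\delta$ or the left side is at least $\mu\|u/2\|^2/\max(1,\rho)$. This bounds $\|u\|^2$ as claimed. The bound for $p$ follows from $\|p\|\le\|u\|+\sqrt R$ and $R\le4\rho^2$. ∎

*Proof of Theorem 1.* We first bound $Z_k$. Because $c_k$, $R_k$ and $\delta$ are bounded, Lemma 3 gives

$$Z_k\le C_1\big(\delta+\sqrt{c_k+R_k}\big).$$

If $Z_k>2C_1\delta$, then the same holds at every earlier index. By (7), $Z_j-Z_{j+1}\ge Z_j^2/(4C_1^2)$ for $j<k$, and so $1/Z_{j+1}-1/Z_j\ge1/(4C_1^2)$. In either case,

$$Z_k\le C(1/k+\delta).\tag{12}$$

We next bound $R_k$. Put $h_k=k^3R_k$, and suppose $k\delta\le1$. For $j\ge k$, (7) and (12) give

$$c_j\le\sqrt{Z_kR_k}\le Ch_k^{1/2}k^{-2},\qquad R_j^{2/3}\le h_k^{2/3}k^{-2}.$$

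Thus $P_k\le C(1+h_k^{1/3})/k$ by (11). Inserting this and (12) into (9) gives

$$h_{2k}\le Ch_k^{1/2}\big(1+h_k^{1/3}\big)\le C_2\big(1+h_k^{5/6}\big).$$

Choose $H\ge4\rho^2$ with $C_2(1+H^{5/6})\le H$. Then $h_1\le H$, and by induction $h_k\le H$ for every power of two with $k\delta\le1$.

For arbitrary $k$, apply this at the largest power of two not exceeding $\min(k,1/\delta)$. Since $R_k$ is nonincreasing,

$$R_k\le8H(1/k+\delta)^3.$$

By Lemma 1, this proves the residual bound. Now (7) and (12) give $c_k\le C(1/k+\delta)^2$, and (11) gives $\|u_k\|\le C(1/k+\delta)$. Finally, by (6) and (A1),

$$F(x^{k+1})-F(x^\star)=G(u_k)+\varphi(u_k)\le c_k+M(\|u_k\|+\delta)^2\le C(1/k+\delta)^2.\qquad∎$$

With the classical estimate $R_{2k}\le Z_k/k$ in place of Lemma 2, the same argument would give an objective rate of only $k^{-4/3}$.

## 6 Application: Fitting Linear Models to Random Data

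Now let the rows $(a_i,b_i)$ be independent copies of $(a,b)$. In this section and in the appendix, $\mathbb E$ denotes the population expectation and $\mathbb E_m$ the sample average. The symbols $F$, $D$, $x^\star$ and $\|\cdot\|$ refer to the sample. Define the population risk with an offset $t$ by

$$\mathcal R(x,t)=\mathbb E[\ell(a\cdot x-b+t)-\ell(-b)].$$

Let $x^\circ$ minimize $J+\mathcal R(\cdot,0)$.

**Assumption B.** There are constants $K,M,\mu,r>0$ such that:

- **(B1)** $\mathbb E\,aa^T=I$, and $\mathbb E\exp((a\cdot e)^2/K^2)\le2$ for all unit vectors $e$.
- **(B2)** $\mathcal R$ has an $M$-Lipschitz gradient on the ball of radius $r$ about $(x^\circ,0)$.
- **(B3)** $J+\mathcal R(\cdot,0)$ is $\mu$-strongly convex on the ball of radius $r$ about $x^\circ$.

The normalization $\mathbb E\,aa^T=I$ requires no preprocessing, because (2) is invariant under invertible linear changes of the variable $x$.

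**Theorem 2.** *Suppose Assumption B holds, let $m\ge2$, and put $\delta_m=n(\log m)^{3/2}/m$. There are $c,C>0$, depending only on $K,L,M,\mu,r,\tau$ and an upper bound for $|x^\circ|$, with the following property. If $\delta_m\le c$, then with probability at least $1-4/m$, the iteration started from $y^0=\lambda^0=0$ satisfies the three bounds of Theorem 1 with $\delta=\delta_m$. In particular,*

$$F(x^{k+1})-\min F\le C\Big(\frac1k+\frac{n\log^{3/2}m}{m}\Big)^2\qquad\text{for all }k\ge1.$$

The proof, given in Appendix A, verifies Assumption A at the sample minimizer.

### 6.1 Quantile and robust regression

Suppose (B1) holds and $b$ has a conditional density given $a$ that is bounded by $M_0$. The measure $\ell''$ has mass at most $2L$. Hence the conditional expectation of $\ell(y-b)-\ell(-b)$ has a $2LM_0$-Lipschitz derivative in $y$. So (B2) holds with $M=4LM_0$ for *every* convex $L$-Lipschitz loss.

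Suppose also that $\ell'$ jumps by $\kappa>0$ at zero, and that the conditional density is at least $\nu>0$ within distance 1 of $a\cdot x^\circ$. The curvature of $\mathcal R(\cdot,0)$ at $x$ in a unit direction $e$ is then at least

$$\kappa\nu\,\mathbb E\big[(a\cdot e)^2\,\mathbf 1\{|a\cdot(x-x^\circ)|<1\}\big].$$

By (B1) and Cauchy–Schwarz, this is at least $\kappa\nu/2$ on a ball whose radius depends only on $K$. Thus (B3) holds even when $J=0$.

### 6.2 Support vector machines

Here $a$ is the feature vector multiplied by its label, $b=1$, and $\ell(t)=\max(-t,0)$. Suppose the two classes are nondegenerate Gaussians, as in the homogeneous experiments of [9].

Then $\mathcal R$ is smooth wherever $x\ne0$. The Hessian of $\mathcal R(\cdot,0)$ is the integral of $aa^T$ against a positive weight on the hyperplane $a\cdot x=1$, and so it is positive definite. Assumption B therefore holds whenever $x^\circ\ne0$, with or without a ridge penalty.

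## 7 Lower Bounds

We first prove lower bounds for the iteration run on the population, where $y^k$ and $\lambda^k$ are functions of $(a,b)$. The cubic residual rate is exact for every loss with a kink, provided the data have positive density there.

**Theorem 3.** *Suppose Assumption A holds with $\delta=0$ and $\ell$ is not differentiable at $0$. Suppose the conditional density of $b$ given $a$ is at least $\nu>0$ on the window $|b-a\cdot x^\star|\le r$, where $r>0$. If $\lambda^0=0$, then*

$$\|Dx^k-y^k\|^2=\Theta(k^{-3})\qquad(k\to\infty).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, write $\tau^{-1}\partial\ell(0)=[\alpha,\alpha+3h]$ with $h>0$. Then $\lambda^\star\ge\alpha+3h$ on the left half of the window, and $\lambda^\star\le\alpha$ on the right half.

The map $I-\operatorname{prox}_{\ell/\tau}$ is nonexpansive, so (3) shows that $\lambda^k(a,\cdot)$ is $k$-Lipschitz. By (12), $\|\lambda^k-\lambda^\star\|\to0$. Hence, for large $k$, a set of values of $a$ of probability at least $\frac12$ satisfies

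$$\mathbb E[(\lambda^k-\lambda^\star)^2\mid a]<\nu rh^2.$$

For such $a$, the function $\lambda^k(a,\cdot)$ takes a value above $\alpha+2h$ and a value below $\alpha+h$ in the window. It therefore takes the value $\alpha+3h/2$ there. For large $k$, it stays inside $(\alpha,\alpha+3h)$ on a subinterval $U_a$ of the window of length $h/k$.

On $U_a$, the inclusion in (3) forces $y^k=b$. Since $\int_{U_a}(a\cdot x^k-b)^2\,db\ge(h/k)^3/12$, we obtain

$$\|Dx^k-y^k\|^2\ge\frac{\nu h^3}{24k^3}.\qquad∎$$

Proposition 1 rules out any objective exponent larger than 2. The next result rules out even $o(k^{-2})$, using a single distribution for all stepsizes. Consider the median problem of Section 4 with $b$ drawn from the density

$$p(b)=\begin{cases}1/2,&-1\le b<0,\\ (2+\sin\log b)/3,&0<b\le1.\end{cases}$$

Each half has mass $\frac12$, and $\frac13\le p\le1$. Thus $x^\star=0$, and Assumption A holds with $\delta=0$, $M=1$ and $\mu=\frac13$. Assumption B holds as well.

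**Theorem 4.** *For every $\tau>0$, every $\gamma\ge0$, every $y^0$ and every constant $\lambda^0$,*

$$\limsup_{k\to\infty}\ k^2\big(F(x^k)-F(0)\big)>0.$$

*Proof.* Suppose not. Then $kx^k\to0$ by (A2) and convexity, so $\eta_i=\sup_{j\ge i}j|x^j|$ tends to zero. We compute the asymptotic shape of $\xi_k$ and show that it contradicts (5).

First let $k$ be large and $|b|\ge12/(\tau k)$. For $k/2<j\le k$ we have $|x^j|\le|b|/2$. The corresponding increments in (4) all have the sign of $-b$, and their magnitudes sum to at least 3. Hence $\xi_k(b)=-\operatorname{sgn}b$. In particular $g_k\to0$.

Next let $1\le i<k$. Replacing $x^{i+1},\dots,x^k$ by zero in (4) changes $\xi_k(b)$ by at most $\tau\eta_i\log(k/i)$. After this replacement the increments have one sign, and the result is $\operatorname{clip}(\xi_i(b)-\tau(k-i)b)$. Since $\xi_i$ is $\tau i$-Lipschitz,

$$\big|\xi_k(b)-\operatorname{clip}(\xi_i(0)-\tau kb)\big|\le\tau\eta_i\log(k/i)+2\tau i|b|.\tag{13}$$

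Put $N_j=\lceil e^{2\pi j}/\tau\rceil$. Choose $i_j$ with $N_j/i_j\to\infty$ so slowly that $\eta_{i_j}\log(N_j/i_j)\to0$. Pass to a subsequence along which $\xi_{i_j}(0)\to\theta\in[-1,1]$.

Fix $\sigma>0$. In the identity $g_k=\mathbb E[\xi_k+\operatorname{sgn}b]$, substitute $\beta=\tau kb$ and apply (13) on $|\beta|\le12$. Uniformly for $N_j\le k\le e^\sigma N_j$, this gives $\tau kg_k=\Psi(\log(\tau k))+o(1)$, where

$$\Psi(s)=\frac13\int_0^{1+\theta}(1+\theta-\beta)\big(2+\sin(\log\beta-s)\big)\,d\beta-\frac{(1-\theta)^2}4.$$

The function $\Psi$ is $2\pi$-periodic. Hence the sum of $g_k$ over this range of $k$ tends to $\tau^{-1}\int_0^\sigma\Psi(s)\,ds$.

On the other hand, summing (5) over the same range shows that this sum tends to zero, because $x^k=o(1/k)$ and $g_k\to0$. As $\sigma$ is arbitrary, $\Psi\equiv0$.

But direct integration shows that $\Psi$ is a constant plus a sinusoid of amplitude $(1+\theta)^2/(3\sqrt{10})$. So $\theta=-1$, and then $\Psi\equiv-1$. This is a contradiction. ∎

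These bounds carry over to large finite samples. Draw $m$ points from $p$, start from zero, fix $k$, and let $m\to\infty$. If the sample iterates $x^1,\dots,x^k$ converge to their population values, then $y^k(b)$ and $\lambda^k(b)$ converge uniformly in $b$ by (2) and (3). The strong law then gives convergence of $x^{k+1}$.

By induction, the $k$th iterate and its residual converge almost surely. So does its objective error, since the convex sample objectives converge locally uniformly. Consequently the terms $k^{-2}$ and $k^{-3}$ in Theorem 2 cannot be replaced by $o(k^{-2})$ and $o(k^{-3})$, with any floor that vanishes as $m\to\infty$.

## 8 Discussion

### 8.1 Communication

The excess risk of a regular $n$-parameter model is typically of order $n/m$. If $m\ge n\log^3m$, Theorem 2 reaches this objective accuracy in $O(\sqrt{m/n})$ communication rounds. The general bounds of [6] give $O((m/n)^2)$ rounds for the last iterate and $O(m/n)$ for the average.

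Similarly, the root-mean-square residuals fall below $\epsilon$ after $O(\epsilon^{-2/3})$ rounds whenever $\epsilon\ge C\delta_m^{3/2}$. The bound used in [9] gives $O(\epsilon^{-2})$. None of these counts depends on how the rows are assigned to nodes.

### 8.2 Scope

Theorem 2 gives no further decrease once $k$ exceeds $1/\delta_m$. By then the objective error is, up to logarithms, at most the square of the statistical scale $n/m$. The constants depend on $\tau$, and we have not optimized this dependence. The lower bounds concern iteration (2) with a fixed stepsize, and do not exclude faster methods that use the smoothness of the population risk directly.

## 9 Conclusion

On tall data with a regular population risk, unwrapped ADMM has last-iterate objective error $O(k^{-2})$ and squared residual $O(k^{-3})$, down to a floor that vanishes as the sample grows. This holds for every convex Lipschitz loss and every fixed stepsize. Samples within distance of order $1/k$ of a kink prevent any improvement of either rate.

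## Appendix A: Proof of Theorem 2

Let $P$ and $P_m$ be the population and empirical laws. Put $\varepsilon=Cn\log m/m$ and $T=C\sqrt{\log m}$, with sufficiently large constants. For $\theta=(e,t)\in\mathbb R^{n+1}$, write $v=a\cdot e+t$. We use the fact that the unit sphere of $\mathbb R^d$ has a $\frac12$-net $\mathcal N$ with at most $5^d$ points, and that the convex hull of $2\mathcal N$ contains the unit ball.

### A.1 Four events

When $\delta_m$ is small enough, each of the following events has probability at least $1-1/m$.

**(E1)** $\frac12|e|\le\|De\|\le2|e|$ for all $e$.

By [17, Theorem 5.39], an $m\times n$ matrix with independent isotropic subgaussian rows has all singular values within $C\sqrt n+s$ of $\sqrt m$, except with probability $2\exp(-cs^2)$. Take $s=\sqrt m/4$.

**(E2)** $\frac12P(S)-\varepsilon\le P_m(S)\le2P(S)+\varepsilon$ for every set $S=(H_1\cap H_2)\cup(H_3\cap H_4)$ formed from open or closed halfspaces of $\mathbb R^{n+1}$.

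We use the relative Vapnik–Chervonenkis inequalities [2, Theorem 5.1]. For a class with growth function $\mathcal S$, put $\varepsilon'=4(\log\mathcal S(2m)+\log(4/\eta))/m$. Each of the bounds

$$P(S)-P_m(S)\le\sqrt{\varepsilon'P(S)},\qquad P_m(S)-P(S)\le\sqrt{\varepsilon'P_m(S)}$$

holds for all sets in the class with probability at least $1-\eta$. Sauer's lemma gives $\log\mathcal S(2m)\le Cn\log m$ for our class. Take $\eta=1/(2m)$ and apply the arithmetic–geometric mean inequality.

**(E3)** For all $\theta$, both $\mathbb E(|v|-T|\theta|)_+$ and $\mathbb E_m(|v|-T|\theta|)_+$ are at most $\varepsilon|\theta|$.

For $|\theta|\le2$, (B1) gives $\mathbb E\exp((|v|-T)_+)\le1+1/m$. This proves the population bound by homogeneity. By Markov's inequality, it also shows that $m\,\mathbb E_m(|v|-T)_+$ exceeds $s$ with probability at most $\exp(1-s)$. Take $s=m\varepsilon$ and a union bound over $\theta\in2\mathcal N$. Convexity in $\theta$ extends the bound to the unit sphere, and homogeneity extends it to all $\theta$.

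**(E4)** The vector $g=(\mathbb E_m-\mathbb E)[\ell'_+(a\cdot x^\circ-b)\,a]$ satisfies $|g|\le C\sqrt\varepsilon$.

For a fixed unit vector $e$, the quantity $g\cdot e$ is an average of independent centered variables with subgaussian norm $O(LK)$. A union bound over a $\frac12$-net gives the claim.

We work on the intersection of these four events.

### A.2 Comparing Bregman divergences

Let $|x-x^\circ|\le r/2$, put $q=a\cdot x-b$, and choose any subgradients $\xi_i\in\partial\ell(q_i)$. Define

$$\begin{aligned}
B_m&=\mathbb E_m[\ell(q+v)-\ell(q)-\xi v],\\
B&=\mathcal R(x+e,t)-\mathcal R(x,0)-\nabla\mathcal R(x,0)\cdot\theta.
\end{aligned}$$

We claim that, simultaneously for all these choices and all $\theta$,

$$\tfrac12B-C\delta_m|\theta|\le B_m\le2B+C\delta_m|\theta|.\tag{14}$$

For $s\in\mathbb R$, set

$$h_s^-=|q+v-s|\,\mathbf 1\{(q-s)(q+v-s)<0\},$$

and define $h_s^+$ in the same way with $\le$ in place of $<$. Both functions lie between $0$ and $|v|$. Taylor's formula for a convex function gives

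$$\int h_s^-\,\ell''(ds)\le\ell(q+v)-\ell(q)-\xi v\le\int h_s^+\,\ell''(ds).\tag{15}$$

The two outer expressions differ by $|v|\,\ell''(\{q\})$. Differentiability of $\mathcal R$ in $t$ implies $\ell''(\{q\})=0$ almost surely under $P$. Hence both outer expressions have population mean $B$.

For $\eta\ge0$,

$$\{h_s^->\eta\}=\{q<s,\ q+v>s+\eta\}\cup\{q>s,\ q+v<s-\eta\}.$$

This set is covered by (E2), and so is $\{h_s^+>\eta\}$. Integrate (E2) over $0\le\eta\le T|\theta|$, and bound the remaining tails by (E3). We obtain

$$\mathbb E_mh_s^-\ge\tfrac12\mathbb Eh_s^--\varepsilon(T+1)|\theta|,\qquad
\mathbb E_mh_s^+\le2\mathbb Eh_s^++\varepsilon(T+1)|\theta|.$$

Since $\ell''$ has mass at most $2L$ and $\varepsilon(T+1)\le C\delta_m$, integrating in $s$ and using (15) proves (14).

### A.3 Verifying Assumption A

Take $t=0$, $|e|\le r/2$ and $\zeta\in\partial J(x)$. The quantity $B_J=J(x+e)-J(x)-\zeta\cdot e$ is nonnegative, and (B3) gives $B+B_J\ge\mu|e|^2/2$. By (14),

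$$F(x+e)-F(x)\ge\big(\zeta+\mathbb E_m[\xi a]\big)\cdot e+\tfrac\mu4|e|^2-C\delta_m|e|.\tag{16}$$

First apply (16) at $x=x^\circ$, with $\zeta=-\nabla_x\mathcal R(x^\circ,0)$ and $\xi=\ell'_+(q)$. The linear term is $g\cdot e$. By (E4), the right side is positive on $|e|=r/2$ when $\delta_m$ is small. Since $F$ is closed and convex, it has a minimizer $x^\star$ with $|x^\star-x^\circ|<r/2$.

Next apply (16) at $x=x^\star$, with $\xi=\tau\lambda^\star$ and $\zeta=-\mathbb E_m[\xi a]$. The linear term vanishes, so

$$F(x^\star+e)-F(x^\star)\ge\tfrac\mu8|e|^2\qquad\text{for }C\delta_m\le|e|\le r/2.$$

Convexity extends this up to $|e|=2$ with a smaller constant. Together with (E1), this gives (A2) with $\delta=C\delta_m\le1$.

For the same $x$ and $\xi$ we have $B_m=\varphi(v)$. If $v$ is constant or lies in the range of $D$, take $\theta=(0,t)$ or $\theta=(e,0)$ accordingly. Then $|\theta|\le2\|v\|$ by (E1). For $|\theta|\le r/2$, (B2) and (14) give

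$$\varphi(v)\le M|\theta|^2+C\delta_m|\theta|.$$

For $|\theta|>r/2$, we have $\varphi(v)\le2L\|v\|\le(8L/r)\|v\|^2$. This proves (A1) with a larger constant.

Finally, $\|y^\star\|+\|\lambda^\star\|\le2|x^\circ|+r+L/\tau$, which bounds $\rho$ for the zero initialization. Theorem 1 now applies. ∎
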